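\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\FX}{\widetilde{\mathcal{X}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rbd}{rbd}

\title{A Short Proof of the Clustering Error Bound for
Large Congestion Games, with Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equilibria of a large congestion game with coupling constraints can be
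estimated by merging similar players into populations. Wan, Jacquot, Beaude
and Oudjane bounded the resulting error for strongly concave utilities or
strongly increasing costs, when the clustering is fine compared with the
margin of an interior feasible profile. We obtain their bounds, with a smaller
constant, by adding two variational inequalities once. A single homothety
makes each equilibrium feasible in the other game, so no intermediate game is
needed. We assume that the action sets of a group and of its population have
the same affine hull. The original proof uses this condition without stating
it, and we show that the bounds can fail without it. We also correct a
uniqueness claim.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A variational Nash equilibrium (VNE) of a congestion game solves a variational
inequality with one block of unknowns per player. To reduce this problem, Wan,
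Jacquot, Beaude and Oudjane \cite{WJBO} replace each group of similar players
by one nonatomic population, and compute a symmetric variational Wardrop
equilibrium (SVWE) of the smaller game. Their main theorem
\cite[Thm.~6]{WJBO} bounds the distance from this SVWE to every VNE.

The difficulty is that the two games have different feasible sets. Neither
equilibrium need be an admissible test point for the other, and projecting
player by player may violate the coupling constraint. We show that one affine
map removes this obstacle in both directions.

\paragraph{Related works}
The proof in \cite{WJBO} passes through a third game, with one population per
player, whose equilibrium is supplied by an existence theorem of Chan and Pang
\cite{CP}. This equilibrium is compared first with the VNE and then with the
SVWE of the small game. The second comparison uses two geometric lemmas, each
in two parts, to carry profiles back and forth \cite[App.~H]{WJBO}. The later
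version for aggregative games \cite{JWBO} follows the same plan, and we know
of no shorter proof in the literature.

Nash and Wardrop equilibria are compared without clustering in
\cite{HM,PGPKL}. Jacquot and Wan \cite{JW18,JW19} approximate games that have
infinitely many types of players.

Our tools are classical. Adding two variational inequalities is the usual way
of comparing their solutions, as in \cite{WJBO,PGPKL}. Moving toward an
interior point to restore feasibility is done in \cite{WJBO}, and is the idea
behind Robinson's error bound \cite{Rob}. Lemma~\ref{lem:hom} is an elementary
fact of convex geometry, close to R{\aa}dstr\"om's cancellation law
\cite{Rad}. Using monotonicity to evaluate an operator at the test point is
Minty's device \cite{Min}. The simplification lies in how these tools are
combined.

\paragraph{Main contributions}
\begin{itemize}
\item We prove both bounds of \cite[Thm.~6]{WJBO} by one direct comparison
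(Thm.~\ref{th:main}). The hypotheses are those of \cite{WJBO}, except that an
inclusion of affine hulls becomes an equality. The third game, its existence
theorem and one of the two comparisons disappear. The geometric lemmas are
replaced by one inequality between support functions. No result of
\cite{WJBO} is used.
\item Under these hypotheses, the error term due to the players' own impact on
prices is divided by $2\sqrt T$, where $T$ is the number of resources.
\item We show that \cite[Thm.~6]{WJBO} is false as printed, in two respects.
Its bounds can fail under a mere inclusion of affine hulls
(Ex.~\ref{ex:hull}). Its claim that the SVWE is unique needs a condition on
the populations' utilities, such as strict concavity (Ex.~\ref{ex:uniq}).
\item We recover the bounds for arbitrary affine hulls when the coupling set
contains a large enough ball around a feasible aggregate and the subgradient
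bound covers both games (Prop.~\ref{prop:ball}).
\end{itemize}

Sec.~\ref{sec:model} describes the two games. Sec.~\ref{sec:main} states the
lemma and the theorem, and Sec.~\ref{sec:hyp} discusses the corrections. The
whole proof of the theorem is in Appendices~\ref{app:hom}
and~\ref{app:main}.

\section{Congestion Games and their Clustering}\label{sec:model}

\subsection{The atomic game and its equilibria}

The model is that of \cite{WJBO}. Norms are Euclidean, $d_H$ is the Hausdorff
distance and $\rbd$ denotes the relative boundary. The aggregate of a profile
$y=(y_i)_i\in\R^{IT}$ is written with a capital letter: $Y=\sum_i y_i$.

\begin{definition}
The game $\G(A)$ has players $\I=\{1,\dots,I\}$, action sets
$\X_i\subset\R^T_+$, utilities $u_i$, resource costs
$c(Y)=(c_t(Y_t))_{t=1}^T$ and a coupling set $A\subset\R^T$. Its feasible
profiles form the set
\[
\FX(A)=\Big\{y\in\prod_i\X_i:\ Y\in A\Big\}.
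\]
When the other players have total demand $X_{-i}$, the action $y_i$ costs
player $i$
\[
\hat f_i(y_i,X_{-i})=\ip{y_i}{c(X_{-i}+y_i)}-u_i(y_i).
\]
\end{definition}

Let $\X_0=\conv\bigcup_i\X_i$, $m=\max_{v\in\X_0}\|v\|$ and $M=Im$. As in
\cite[Sec.~III-B and App.~H]{WJBO}, each $u_i$ is taken to be extended to a
neighborhood of $\X_0$. Subdifferentials and (strong) concavity refer to this
extension.

\begin{assumption}\label{as:game}
The sets $\X_i$ are convex and compact, $A$ is convex and closed, and
$\FX(A)\neq\emptyset$. The $u_i$ are concave. The $c_t$ are convex and
nondecreasing on an open interval containing $\R_+$.
\end{assumption}

\begin{definition}[VNE]
A profile $x\in\FX(A)$ is a VNE if there are subgradients $\gamma_i$ of
$\hat f_i(\cdot,X-x_i)$ at $x_i$ such that
\begin{equation}\label{eq:vne}
\sum_i\ip{\gamma_i}{y_i-x_i}\ge0,\qquad\forall y\in\FX(A).
\end{equation}
\end{definition}

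We keep the constants of \cite{WJBO}. With $\overline\X=\sum_i\X_i$, they are
\begin{align*}
C&=\sup\{a:\ a\in\partial c_t(Y_t),\ Y\in\overline\X,\ t\le T\},\\
B_u&=\sup\{\|g\|:\ g\in\partial(-u_i)(v),\ v\in\X_i,\ i\in\I\},\\
B_f&=B_u+\sup\{\|c(Y)\|:\ Y\in\overline\X\}.
\end{align*}
The bounds of \cite{WJBO} are also expressed in terms of a number $\rho>0$ and
a profile $z$ such that
\begin{equation}\label{eq:rho}
z\in\FX(A),\qquad d(z_i,\rbd\X_i)\ge\rho,\quad\forall i\in\I.
\end{equation}
Such a pair exists exactly when some feasible profile has all its actions in
the relative interiors of the $\X_i$. We allow any such pair.

\subsection{The population game}

Partition $\I$ into groups $(\I_n)_{n\in\N}$ of sizes $I_n$, and let $n(i)$ be
the group of player $i$. In the auxiliary game $\tilde\G^\N(A)$, group $n$
becomes a population of mass $I_n$. It has a convex compact action set $\X_n$
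and a utility $u_n$ that is concave on a neighborhood of $\X_n$. The feasible
symmetric profiles form the set
\[
\FX^\N(A)=\Big\{(y_n)_n\in\prod_n\X_n:\ \sum_nI_ny_n\in A\Big\}.
\]
The map $\psi((y_n)_n)=(y_{n(i)})_{i\in\I}$ gives each player the vector of
her group.

\begin{definition}[SVWE]
A profile $\hat x\in\FX^\N(A)$, with aggregate $\hat X=\sum_nI_n\hat x_n$, is
an SVWE if there are $\hat h_n\in c(\hat X)+\partial(-u_n)(\hat x_n)$ such
that
\begin{equation}\label{eq:svwe}
\sum_nI_n\ip{\hat h_n}{y_n-\hat x_n}\ge0,\qquad\forall y\in\FX^\N(A).
\end{equation}
\end{definition}

The two games differ by
\begin{align*}
\bar\delta&=\max_i d_H(\X_i,\X_{n(i)}),\\
\bar\lambda&=\max_i\sup_{v\in\X_{n(i)}}
d_H\big(\partial(-u_i)(v),\partial(-u_{n(i)})(v)\big).
\end{align*}

\begin{assumption}\label{as:pop}
For every $n\in\N$:

(1) $\X_n\subset\conv\bigcup_{i\in\I_n}\X_i$;

(2) $\partial(-u_n)(v)\subset\conv\bigcup_{i\in\I_n}\partial(-u_i)(v)$ for all
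$v\in\X_n$;

(3) $\aff\X_i=\aff\X_n$ for all $i\in\I_n$.
\end{assumption}

Item (3) holds, for instance, when all these sets have nonempty interior. In
\cite{WJBO} only $\aff\X_i\subset\aff\X_n$ is stated. However, part (2) of
Lemma~7 there is obtained from part (1) by symmetry, which requires the
reverse inclusion.

\subsection{Monotonicity}

We use the following standard facts about a convex function that is finite
near a point. Its subdifferential there is nonempty and compact, and its
one-sided derivative in a direction $d$ is the maximum of $\ip{g}{d}$ over the
subgradients $g$ \cite[Thm.~23.4]{Roc}. Its subdifferential is monotone, and
strictly so if the function is strictly convex.

For $y\in\X_0^I$, set
\[
H'(y)=\prod_i\big(c(Y)+\partial(-u_i)(y_i)\big).
\]
Define $H^\N$ on $\prod_i\X_{n(i)}$ in the same way, with $u_{n(i)}$ in place
of $u_i$. If $g=(c(Y)+g_i')_i\in H'(y)$ and $r=(c(W)+r_i')_i\in H'(w)$, then
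\begin{multline}\label{eq:mono}
\ip{g-r}{y-w}=\ip{c(Y)-c(W)}{Y-W}\\
+\sum_i\ip{g_i'-r_i'}{y_i-w_i},
\end{multline}
and every term on the right is nonnegative. The same is true of $H^\N$.

Saying that $u_i$ is \emph{$\alpha_i$-strongly concave} means that the $i$th
term of the last sum is always at least $\alpha_i\|y_i-w_i\|^2$. Saying that
$c_t$ is \emph{$\beta_t$-strictly increasing} means that
$(c_t(s)-c_t(s'))(s-s')\ge\beta_t(s-s')^2$ on $\R_+$. Here
$\alpha_i,\beta_t>0$.

\section{Approximating VNEs in One Step}\label{sec:main}

\subsection{One homothety for both games}

If two convex sets are close and have the same affine hull, a slight
contraction toward a relative interior point sends their union into their
intersection.

\begin{lemma}[From the union to the intersection]\label{lem:hom}
Let $S,S'\subset\R^T$ be convex compact sets with the same affine hull. Let
$z\in S$ satisfy $d(z,\rbd S)\ge\rho>0$, and suppose that
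$d_H(S,S')\le\tau\rho$ with $\tau\in[0,1]$. Then
\[
(1-\tau)y+\tau z\in S\cap S',\qquad\forall y\in S\cup S'.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:hom}.\end{proof}

If all players are contracted with the same ratio toward the profile $z$ of
\eqref{eq:rho}, the aggregate stays in $A$ by convexity. Each contracted
equilibrium is therefore a test point for the other game.

\subsection{The error bound}

\begin{theorem}[Distance from an SVWE to a VNE]\label{th:main}
Under Asms.~\ref{as:game} and~\ref{as:pop}, let $(z,\rho)$ satisfy
\eqref{eq:rho} and suppose that $\bar\delta<\rho/2$. Let $x$ be any VNE of
$\G(A)$ and $\hat x$ any SVWE of $\tilde\G^\N(A)$. Set
\[
K=2M\Big(3\frac{B_f}{\rho}\bar\delta+\bar\lambda\Big),
\qquad E=K+\frac{CM^2}{2I}.
\]
(1) If each $u_i$ is $\alpha_i$-strongly concave and $\alpha=\min_i\alpha_i$,
then
\[
\|\psi(\hat x)-x\|^2\le E/\alpha .
\]
Moreover, $\hat x$ is unique if the $u_n$ are strictly concave.

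\noindent
(2) If each $c_t$ is $\beta_t$-strictly increasing and $\beta=\min_t\beta_t$,
then $\hat X$ is unique and
\[
\|\hat X-X\|^2\le E/\beta .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

In \cite[Thm.~6]{WJBO}, these two distances are bounded by
\begin{equation}\label{eq:old}
\sqrt{\frac K\mu}+M\sqrt{\frac{2TC}{\mu I}},
\end{equation}
with $\mu=\alpha$ and $\mu=\beta$ respectively. Since
$\sqrt{a+b}\le\sqrt a+\sqrt b$, Thm.~\ref{th:main} gives \eqref{eq:old} with
its second term divided by $2\sqrt T$.

The same proof gives the intermediate bounds of \cite[Thm.~5]{WJBO} under
Asm.~\ref{as:pop}. There $x$ is a Wardrop equilibrium, that is, it satisfies
\eqref{eq:vne} with some $\gamma\in H'(x)$. Then \eqref{eq:test1} below holds
with right side $0$, so $K$ replaces $E$ in the final estimate
\eqref{eq:key}. To conclude from \eqref{eq:key}, it suffices that $H'$ be
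strongly monotone on $\X_0^I$, in the profile or in the aggregate.

\section{Discussion of the Hypotheses}\label{sec:hyp}

This section is not needed for the proof of Thm.~\ref{th:main}.

\subsection{Why the two corrections are needed}

\begin{example}[An inclusion of affine hulls is not enough]\label{ex:hull}
Let $T=2$ and let $I$ be even. Half of the players have the horizontal segment
from $(0,0)$ to $(1,0)$ as action set. The others have the tilted segment from
$(0,0)$ to $(1,\frac1I)$. Let $A=[0,I]\times\{\frac14\}$, $c_t(s)=s/I$ and
$u_i(v)=-\|v\|^2/2$. Form a single population with the same utility, whose
action set is the triangle with vertices $(0,0)$, $(1,0)$ and
$(1,\frac1{4I})$.

Asms.~\ref{as:game} and~\ref{as:pop}(1)--(2) hold, and
$\aff\X_i\subset\aff\X_n$. The midpoints of the segments satisfy
\eqref{eq:rho} for every $\rho\in[\frac1{24},\frac12]$. This range contains
the value $\frac1{12m}$ given by the construction in \cite[App.~G]{WJBO}. We
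have $m\le2$, $B_f\le4$, $\bar\delta\le1/I$, $\bar\lambda=0$, $\alpha=1$ and
$\beta=C=1/I$. Hence $\bar\delta<\rho/2$ for large $I$, and $K=O(1)$. The
bound \eqref{eq:old} is thus $O(1)$ for profiles and $O(\sqrt I)$ for
aggregates.

The coupling constraint forces $\hat x=(1,\frac1{4I})$. Let $x$ place the
horizontal players at the origin and the tilted players at their midpoints.
This is a VNE: the horizontal players have nonnegative gradients, while the
tilted players have equal gradients and a total demand fixed by $A$. But
\[
\|\psi(\hat x)-x\|\ge\sqrt I/2,\qquad\|\hat X-X\|=3I/4 .
\]
Both bounds therefore fail for large $I$.
\end{example}

\begin{example}[The SVWE need not be unique]\label{ex:uniq}
Let $T=1$, $I=2$, $c=0$, $A=[0,2]$ and $\X_1=\X_2=[0,1]$. Take the strongly
concave utilities $u_1(s)=-s^2$ and $u_2(s)=-(s-1)^2$. Form one population
with action set $[0,1]$ and utility $0$. Then $\bar\delta=0$, and
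Asm.~\ref{as:pop} holds because $0\in[2s-2,2s]$ for $s\in[0,1]$. Yet every
point of $[0,1]$ is an SVWE.
\end{example}

\subsection{Action sets with different affine hulls}

Room inside the coupling set can replace room inside the action sets.

\begin{proposition}[Arbitrary affine hulls]\label{prop:ball}
Under Asms.~\ref{as:game} and~\ref{as:pop}(1)--(2), let $0<\rho\le m$ and
$\bar\delta\le\rho$. Suppose that, for some $z\in\FX(A)$, the set $A$ contains
the ball of $\R^T$ with center $Z$ and radius $I\rho$. Increase $B_f$, if
necessary, so that it also bounds the norms of the $\hat h_n$ in
\eqref{eq:svwe}. Then conclusions (1) and (2) of Thm.~\ref{th:main} hold.
\end{proposition}
\begin{proof}See Appendix~\ref{app:ball}.\end{proof}

\section{Conclusion}

When the action sets of each group and of its population share an affine hull,
the clustering bounds of \cite{WJBO} follow from one homothety and one sum of
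two variational inequalities. Without that condition the bounds can fail.
They are restored by an interior ball in the coupling set, together with a
subgradient bound valid for both games.

\appendices

\section{Proof of Lemma~\ref{lem:hom}: From the Union to the Intersection}
\label{app:hom}

Take $z$ as the origin, so that the common affine hull is a linear space $L$.
For a unit vector $v\in L$, let $a$ be the larger and $b$ the smaller of
$\max_S\ip{v}{\cdot}$ and $\max_{S'}\ip{v}{\cdot}$. Then $a\ge\rho$ because
$\rho v\in S$, and $a-b\le d_H(S,S')\le\tau\rho$. For $y\in S\cup S'$,
\[
\ip{v}{(1-\tau)y}\le(1-\tau)a\le a-\tau\rho\le b .
\]
So no hyperplane of $L$ strictly separates $(1-\tau)y$ from $S$ or from $S'$,
and this point belongs to both sets.\qed

\section{Proof of Thm.~\ref{th:main}: Distance from an SVWE to a VNE}
\label{app:main}

Let $p=\psi(\hat x)$, whose aggregate is $\hat X$, and let
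$h=\psi(\hat h)\in H^\N(p)$. With $\tau=\bar\delta/\rho<\frac12$, set
\[
x^\tau=(1-\tau)x+\tau z,\qquad p^\tau=(1-\tau)p+\tau z .
\]
By Lemma~\ref{lem:hom}, $x^\tau_i$ and $p^\tau_i$ lie in $\X_i\cap\X_{n(i)}$.
Both aggregates lie in $A$ by convexity.

\emph{Testing the VNE at $p^\tau$.}
Let $d=p^\tau-x$. By \eqref{eq:vne} and the subgradient inequality, the right
derivatives at $s=0$ of $\hat f_i(x_i+sd_i,X-x_i)$ have a nonnegative sum. By
the product rule, this reads
\[
0\le\ip{g}{d}+\sum_{i,t}a_{i,t}\,x_{i,t}\,d_{i,t}
\]
for some $g\in H'(x)$, where $a_{i,t}\in[0,C]$ is a one-sided derivative of
$c_t$ at $X_t$. Since
$x_{i,t}(p^\tau_{i,t}-x_{i,t})\le(p^\tau_{i,t})^2/4$, we get
\begin{equation}\label{eq:test1}
\ip{g}{x-p^\tau}\le\frac{CIm^2}{4}=\frac{CM^2}{4I}.
\end{equation}

\emph{Testing the SVWE at $x^\tau$.}
The group averages $y_n=\frac1{I_n}\sum_{i\in\I_n}x^\tau_i$ form a profile of
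$\FX^\N(A)$, for which \eqref{eq:svwe} reads
\begin{equation}\label{eq:test2}
\ip{h}{p-x^\tau}\le0 .
\end{equation}

\emph{Adding.}
The sum of \eqref{eq:test1} and \eqref{eq:test2} is
\begin{multline}\label{eq:sum}
(1-\tau)\ip{g-h}{x-p}\\
\le\frac{CM^2}{4I}+\tau\ip{g}{z-x}+\tau\ip{h}{z-p}.
\end{multline}
Points of $\X_0$ have nonnegative coordinates and norm at most $m$, so $\X_0$
has diameter at most $\sqrt2\,m$. Hence, for $v\in\R^{IT}$ and
$y,w\in\X_0^I$,
\begin{equation}\label{eq:diam}
\ip{v}{y-w}\le\sqrt2\,M\max_i\|v_i\| .
\end{equation}
In particular $\ip{g}{z-x}\le\sqrt2\,MB_f$.

The constant $B_f$ need not bound the $h_i$, because $\hat X$ may lie outside
$\overline\X$. We use any $k\in H^\N(z)$ instead. If $i$ and $j$ are in the
same group, then $d_H(\X_i,\X_j)\le2\bar\delta\le\rho$, so
Lemma~\ref{lem:hom}, with parameter $1$, gives $z_i\in\X_j$. Thus
$\|k_i\|\le B_f$ by Asm.~\ref{as:pop}(2). By monotonicity of $H^\N$,
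\[
\ip{h}{z-p}\le\ip{k}{z-p}\le\sqrt2\,MB_f .
\]

By the definition of $\bar\lambda$, there is $r\in H'(p)$ with
$\|h_i-r_i\|\le\bar\lambda$ for all $i$. Divide \eqref{eq:sum} by
$1-\tau>\frac12$, and add the bound \eqref{eq:diam} for $\ip{h-r}{x-p}$. Since
$4\sqrt2<6$,
\begin{equation}\label{eq:key}
\begin{split}
\ip{g-r}{x-p}&\le\frac{CM^2}{2I}+4\sqrt2\,MB_f\tau+\sqrt2\,M\bar\lambda\\
&\le E .
\end{split}
\end{equation}
By \eqref{eq:mono}, the left side is at least $\alpha\|x-p\|^2$ in case (1),
and at least $\beta\|X-\hat X\|^2$ in case (2). This proves both bounds.

\emph{Uniqueness.}
Given two SVWEs, test each at the other in \eqref{eq:svwe} and add. The left
side of \eqref{eq:mono}, written for $H^\N$, is then nonpositive, so every
term on its right vanishes. Hence the aggregates agree in case (2), and the
profiles agree if the $u_n$ are strictly concave.\qed

\section{Proof of Prop.~\ref{prop:ball}: Arbitrary Affine Hulls}
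\label{app:ball}

Define $p$, $h$, $x^\tau$ and $p^\tau$ as in Appendix~\ref{app:main}, with
$\tau=\bar\delta/\rho\le1$. By convexity, $A$ contains the balls of radius
$\tau I\rho=I\bar\delta$ around the aggregates of $x^\tau$ and $p^\tau$.

Let $w_i$ be the projection of $p^\tau_i$ on $\X_i$, and $\hat w_i$ that of
$x^\tau_i$ on $\X_{n(i)}$. Each projection moves its argument by at most
$\bar\delta$, so the aggregates of $w$ and $\hat w$ lie in $A$. Moreover,
$\|w_i-p_i\|$ and $\|\hat w_i-x_i\|$ are at most
$\sqrt2\,m\tau+\bar\delta\le3m\tau$.

The derivations of \eqref{eq:test1} and \eqref{eq:test2} use only the
feasibility of the test points, so they apply to $w$ and $\hat w$. Adding the
results gives, for some $g\in H'(x)$,
\begin{align*}
\ip{g-h}{x-p}&\le\frac{CM^2}{4I}+\ip{g}{w-p}+\ip{h}{\hat w-x}\\
&\le\frac{CM^2}{4I}+6MB_f\tau .
\end{align*}
Replacing $h$ by $r$ as before adds at most $\sqrt2\,M\bar\lambda$. Thus
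$\ip{g-r}{x-p}\le E$, and the bounds and the uniqueness statements follow as
in Appendix~\ref{app:main}.\qed

\end{document}
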